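# When to Lift an Intervention: A Sharp Square-Root Regret Law for Masked Mutated Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention that suppresses a mutated diffusion process also hides the evidence that the mutation has disappeared. We determine the cost of this masking. A finite hidden Markov chain switches at a rate of order $\nu$, and the agent may change its action freely. We assume a known, identifiable model with full-support observations and a unique best action in each state. As $\nu\to0$, the optimal long-run regret is $K\sqrt\nu+o(\sqrt\nu)$, where $K$ is given by an inspection problem that does not involve $\nu$. The constant is positive exactly when some best action hides a transition that makes it suboptimal. Otherwise the regret is $O(\nu\log(1/\nu))$. We obtain $K$ in closed form for on–off intervention and for restless bandits with two-state arms. For on–off intervention, we determine the optimal regret per outbreak up to an additive constant, and an explicit threshold policy attains it. With one mutation type and several intervention levels, a two-threshold policy is asymptotically within a factor 8 of optimal, and the factor tends to 1 in the "local intervention" regime.

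## I. Introduction

An agent that fights a harmful mutation must decide when to intervene and when to stop. The second decision has a special difficulty. If the intervention works, the observations look normal whether or not the mutation is still present. The agent can find out only by relaxing the intervention and accepting some harm.

Zhang, Wei, Wang and Ying [1] formulated the first decision as *quickest intervention*, a controlled version of quickest change detection (QCD) [2], [3]. Their strictest action restores the benign observation law exactly, so masking is built into their model. They avoid the second decision by making interventions irreversible and telling the agent when the process ends. We remove both assumptions and find that the second decision then dominates the regret. For outbreaks of mean length $1/\nu$, imposing the intervention costs order $\log(1/\nu)$, while lifting it costs order $\nu^{-1/2}$.

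Sharp constants are known for two neighboring problems. If actions do not affect observations, the filtering error of a slow chain has order $\nu\log(1/\nu)$, with an exact constant [4]. If the hidden state never changes, the constant in the logarithmic regret is known [5], [6]. When actions affect observations and the state also changes, the regret results we know give only orders, typically up to logarithmic factors [7], [8]. Keller and Rady [9] study the qualitative effect of an uninformative action in a diffusion model. Banerjee, Liu and How [10] propose a two-threshold rule for the trade-off between reward and detection and evaluate it numerically.

The closest ideas come from inspection and dynamic sampling. A square-root rule for error-free inspections is classical [11]. Detecting a single change with short bursts of sequential tests goes back to Assaf [12]; see also Yakir [13]. Dalang and Shiryaev [14] solve the Brownian problem with an observation cost. Banerjee and Veeravalli [15] skip observations while the posterior is below a threshold, and prove asymptotic optimality as the false alarm probability vanishes. Our policy uses this mechanism. To our knowledge, the general limit theorem, the closed-form constant for noisy discrete observations, and the two-term expansion below are new.

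Our contributions are as follows.

**(1) A sharp regret law.** For every finite model satisfying Assumption 1, we identify the limit of the optimal regret divided by $\sqrt\nu$, and characterize when it is positive (Theorem 1). A finite convex program determines the limit up to a factor of order $\sqrt{\log k}$, where $k$ is the number of hidden states (Theorem 2).

**(2) An information number for masking.** When each masked transition is detected by exactly one action of its own, we compute the limit in closed form (Theorem 3). It involves a number $J$ in place of the Kullback–Leibler divergence. This case includes on–off intervention and restless bandits with two-state arms.

**(3) A low-complexity policy.** For the reversible version of the model in [1], we give an explicit policy with two thresholds. With two levels, it is optimal up to $O(1)$ per outbreak. With more levels, its asymptotic ratio to the optimum is at most 8 and tends to 1 in the "local intervention" regime (Theorem 4).

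## II. Motivating Examples

### A. Pandemic Restrictions

Under an effective lockdown, case reports look the same whether a dangerous variant has died out or is only suppressed. The authority must choose how often to reopen, by how much, and for how long.

### B. Throttling in Communication Networks

A throttled malicious device looks like a compliant one. The provider learns that the device has been repaired only by loosening the rate limit.

### C. Channel Selection

A transmitter that stays on its best channel cannot see another channel improve. Here too, the best current action hides the event that would make it suboptimal.

## III. Model

### A. Notation

Logarithms are natural, and $x_+=\max\{x,0\}$. For distributions $\beta,\alpha$ on a finite set, let
$$I(\beta,\alpha)=\sum_z\beta(z)\log\frac{\beta(z)}{\alpha(z)},\qquad H(\beta,\alpha)=1-\sum_z\sqrt{\beta(z)\alpha(z)} .$$
All asymptotic statements let $\nu\to0$ with the other model parameters fixed.

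### B. Sequential Diffusion Model

The hidden state $\theta_t$ is a stationary finite Markov chain with transition matrix $\mathrm{Id}+\nu Q$. Here $Q=(q_{ij})$ is an irreducible generator with stationary law $p$.

In slot $t$, the agent chooses an action $a_t$ from a finite set $\mathcal A$, using past observations and independent randomness. It incurs the regret $\Delta(\theta_t,a_t)\ge0$ relative to an oracle that knows $\theta_t$. It observes only a sample $z_t\sim P_{\theta_t,a_t}$ from a finite alphabet. The model is known, and changing the action is free.

**Assumption 1.**

1. Every $P_{i,a}$ has full support.
2. Each state $i$ has exactly one action $a_i^*$ with $\Delta(i,a_i^*)=0$.
3. For all $i\ne j$, some action $a$ has $P_{i,a}\ne P_{j,a}$.

**Definition 1.** The *masked neighbors* of state $i$ are
$$\mathcal N_i=\{j:\ q_{ij}>0,\ \ a_j^*\ne a_i^*,\ \ P_{j,a_i^*}=P_{i,a_i^*}\}.$$

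### C. Reversible Intervention Model

The main example has a benign state $0$, a mutated state $1$, and levels $a\in\{0,\dots,A\}$. In each slot, a mutation appears with probability $\lambda=q\nu$ and disappears with probability $\nu$, where $q>0$ is fixed. Thus $p_1=q/(1+q)$, and outbreaks occur at rate $p_0\lambda=p_1\nu$.

As in [1], $P_{0,a}=\alpha$, $P_{1,a}=\beta_a$ and $\beta_A=\alpha$. We assume full support and $\beta_a\ne\alpha$ for $a<A$. Write $c_a=\Delta(0,a)$ for the cost of an unnecessary intervention and $d_a=\Delta(1,a)$ for the net harm of an insufficient one. We assume that $c_0=d_A=0$ and that all other $c_a,d_a$ are positive. Then $\mathcal N_0=\emptyset$ and $\mathcal N_1=\{0\}$.

### D. Problem Formulation

**Problem 1.** Determine
$$R(\nu)=\inf_\mu R^\mu(\nu),\qquad R^\mu(\nu)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\mu\sum_{t<T}\Delta(\theta_t,a_t),$$
where the infimum is over all non-anticipating policies.

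## IV. An Inspection Approach to Masked Transitions

### A. The Inspection Problem

Fix a state $i$, and call each action $a\ne a_i^*$ a *probe*. For $j\in\mathcal N_i$, put
$$d_a=\Delta(i,a),\qquad w_j=q_{ij}\Delta(j,a_i^*),\qquad L_{aj}=\frac{P_{j,a}(z)}{P_{i,a}(z)}\quad\text{with }z\sim P_{i,a}.$$

A *scheme* makes instantaneous probes at real times $0\le t_1\le t_2\le\cdots$. Each time and probe may depend on earlier outcomes and on independent randomness. Outcomes are drawn under state $i$. The statistic $r_j(t)$ starts at $0$, grows at unit speed, and is multiplied by $L_{aj}$ at each probe $a$. Equivalently,
$$r_j(v)=\int_0^v\Lambda_j(u,v)\,du,$$
where $\Lambda_j(u,v)$ is the likelihood ratio of the probes in $(u,v]$. Define
$$G_i(B)=\inf_{\text{schemes}}\mathbb E_i\Big[\sum_{\text{probes }a\text{ in }[0,B]}d_a+\int_0^B\sum_{j\in\mathcal N_i}w_jr_j(t)\,dt\Big].$$

Restarting the statistics from zero can only lower the cost, so $G_i$ is superadditive. Hence
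$$g_i=\lim_{B\to\infty}\frac{G_i(B)}B=\sup_{B>0}\frac{G_i(B)}B$$
exists. It is zero if $\mathcal N_i=\emptyset$.

One unit of inspection time corresponds to $\nu^{-1/2}$ slots. The quantity $\sqrt\nu\,q_{ij}r_j$ plays the role of the posterior odds of $j$ against $i$.

### B. The Regret Law

**Theorem 1.** *Under Assumption 1,*
$$\lim_{\nu\to0}\frac{R(\nu)}{\sqrt\nu}=K:=\sum_ip_ig_i .$$
*If some $\mathcal N_i$ is nonempty, then $0<K<\infty$. If all are empty, then $R(\nu)=O(\nu\log(1/\nu))$.*

All proofs are in the appendix.

### C. A Convex Program for the Constant

Let $I_{aj}=I(P_{i,a},P_{j,a})$ and $H_{aj}=H(P_{i,a},P_{j,a})$. For $D\in\{I,H\}$, define
$$\Gamma_i(D)=\min_{x\ge0}\Big\{\sum_{a\ne a_i^*}x_ad_a+\sum_{j\in\mathcal N_i}\frac{w_j}{\sum_{a\ne a_i^*}x_aD_{aj}}\Big\}.$$
Here $x_a$ is a probing rate, as in the allocation program of [6].

**Theorem 2.** *Under Assumption 1, if $M=|\mathcal N_i|\ge1$, then*
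$$\max\Big\{\Gamma_i(I),\ \frac{\Gamma_i(H)}{\sqrt{32}}\Big\}\le g_i\le5\sqrt{\log(6M)}\;\Gamma_i(H).$$

## V. A Closed Form and a Low-Complexity Policy

### A. The Information Number

Let $\beta\ne\alpha$ have full support. Let $S_n$ be the sum of $n$ independent copies of $\log L$, where $L=\alpha(z)/\beta(z)$ and $z\sim\beta$. Put
$$\tau=\min\{n\ge1:S_n<0\},\quad Y=e^{S_\tau},\quad m_1=\mathbb E[1-Y],\quad m_2=\mathbb E[1-Y^2].$$

**Definition 2.** The *masking information* is
$$J(\beta,\alpha)=\frac{2m_1^2}{m_2\,\mathbb E\tau}.$$

**Theorem 3.** *Let Assumption 1 hold. Suppose each $j\in\mathcal N_i$ is distinguished from $i$ by exactly one probe $a(j)$, and that these probes are distinct. Then*
$$g_i=2\sum_{j\in\mathcal N_i}\sqrt{\frac{w_j\,d_{a(j)}}{J(P_{i,a(j)},P_{j,a(j)})}} .$$
*This rate is attained by making probe $a(j)$ whenever $r_j$ is at least*
$$b=\sqrt{\frac{2d\,\mathbb E\tau}{w\,m_2}},\tag{1}$$
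*evaluated at $w=w_j$, $d=d_{a(j)}$ and $(\beta,\alpha)=(P_{i,a(j)},P_{j,a(j)})$.*

**Corollary 1.** *For distinct full-support laws $\beta,\alpha$,*
$$J=2\exp\Big(-\sum_{n\ge1}\frac{1-\mathbb E(1-e^{S_n})_+^2}{n}\Big),$$
*and*
$$\max\Big\{\frac H2,\ \ I\min_z\frac{\alpha(z)}{\beta(z)}\Big\}\le J\le\min\{I,2\}.$$

For example, $\beta=(x,1-x)$ and $\alpha=(1-x,x)$ give $J=2(2x-1)^2$. As $x\to1$, the divergence $I$ is unbounded, but $2\sqrt{wd/J}$ tends to the error-free inspection value $\sqrt{2wd}$.

**Corollary 2.** *Consider a bandit in which arm $a$ has a low and a high reward law, $P_a^-$ and $P_a^+$. The laws have full support on a finite set, and their means $v_a^-<v_a^+$ are all distinct. At most one arm flips per slot. Arm $a$ flips up with probability $\nu q_a>0$ and down with probability $\nu q_a'>0$. Only the reward of the chosen arm is observed. Then*
$$\lim_{\nu\to0}\frac{R(\nu)}{\sqrt\nu}=2\sum_a\mathbb E\sqrt{\frac{q_a\,(v^*-v_a^-)\,(v_a^+-v^*)_+}{J(P_a^-,P_a^+)}},$$
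*where $v^*$ is the largest current mean under the stationary law.*

### B. Low-Complexity Policy

We return to the model of Section III-C. Let $\pi_t$ be the posterior probability of $\theta_t=1$ before $z_t$ is seen. Let $\phi_t=(1-\pi_t)/\pi_t$ be the odds that the mutation is absent.

**Algorithm 1 (policy $\bar\mu$).**

1. Choose $\bar a<A$ minimizing $d_a/J(\beta_a,\alpha)$.
2. Compute $b$ from (1) with $w=c_A$, $d=d_{\bar a}$ and $\beta=\beta_{\bar a}$. Set $\phi_0=1/q$.
3. In slot $t$, use level $A$ if $\phi_t<b\sqrt\nu$. Otherwise, use level $\bar a$ if $\phi_t\le1$ and level $0$ if $\phi_t>1$.
4. With $L_t=\alpha(z_t)/\beta_{a_t}(z_t)$, update
$$\phi_{t+1}=\frac{\nu+(1-\lambda)\phi_tL_t}{1-\nu+\lambda\phi_tL_t}.\tag{2}$$

**Theorem 4.** *Consider the model of Section III-C.*

*(a) For every $A\ge1$,*
$$R^{\bar\mu}(\nu)\le2p_1\sqrt{\frac{c_Ad_{\bar a}\,\nu}{J(\beta_{\bar a},\alpha)}}+O\Big(\nu\log\frac1\nu\Big).$$
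*Moreover, with $1-\delta=\min_{a,z}\alpha(z)/\beta_a(z)$,*
$$\limsup_{\nu\to0}\frac{R^{\bar\mu}(\nu)}{R(\nu)}\le\min\{8,(1-\delta)^{-1/2}\}.$$

*(b) If $A=1$, the optimal regret per outbreak is*
$$\frac{R(\nu)}{p_1\nu}=2\sqrt{\frac{c_1d_0}{J(\beta_0,\alpha)\,\nu}}+\frac{3d_0}{2I(\beta_0,\alpha)}\log\frac1\nu+O(1),$$
*and $R^{\bar\mu}(\nu)/(p_1\nu)$ has the same expansion.*

Small $\delta$ corresponds to the "local intervention" regime of [1]. There, the probing level should minimize the net harm per unit of divergence, $d_a/I(\beta_a,\alpha)$.

The factor $3/2$ in part (b) has a simple interpretation. At the onset of an outbreak, $\phi_t$ has order $1/\nu$. Bringing it down to $1$ takes the usual QCD delay of $\log(1/\nu)/I$ slots. Since intervening cuts off information, the agent keeps observing until $\phi_t$ has order $\sqrt\nu$. Masking therefore also delays the start of the intervention by half.

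## VI. Conclusion

We determined the leading term of the optimal regret when the best action can hide a transition of a slowly switching state. For on–off intervention, the answer is explicit up to a bounded amount per outbreak. With several probing levels, or with probes shared by several masked transitions, we characterize and bound the constant but do not have a closed form. Switching costs and unknown parameters are not covered, and we make no claim about threshold optimality in the irreversible model of [1].

## Appendix

The letter $C$ denotes constants that depend only on the fixed model parameters.

### Two Lemmas

For $0<\epsilon\le1$, the *$\epsilon$-reset test* for state $i$ cycles through all actions. It stops after the first cycle at which every $j\ne i$ has likelihood ratio at most $\epsilon$ against $i$, computed from the test's own samples.

**Lemma 1.** *In state $i$, the test has expected length at most $C(1+\log(1/\epsilon))$. In a state $j\ne i$, it stops with probability at most $\epsilon$.*

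*Proof.* In state $i$, each log-likelihood ratio has bounded increments and negative drift per cycle. Hoeffding's inequality and a union bound give the first claim. The probability of stopping in state $j$ equals the expectation in state $i$ of the final likelihood ratio, which gives the second. ∎

In the inspection problem, the samples of $a_i^*$ in this test can be simulated, since they do not affect the statistics $r_j$.

**Lemma 2.** *For $j\in\mathcal N_i$, let $V_j\in C^1[0,\infty)$ satisfy $V_j(0)=0$ and $0\le V_j'(r)\le C/(1+r)$. Suppose that, for all arguments and all probes $a$,*
$$V_j'(r)\ge\gamma_j-w_jr,\qquad\sum_j\big[V_j(r_j)-\mathbb EV_j(r_jL_{aj})\big]\le d_a .$$
*Then $g_i\ge\sum_j\gamma_j$.*

*Proof.* Take a scheme with finite expected cost on $[0,B]$. Its expected number of probes is finite. Consider the accumulated cost plus $\sum_jV_j(r_j)$. Between probes, this quantity grows at rate at least $\sum_j\gamma_j$. Each probe changes it by a bounded amount with nonnegative conditional mean. Hence the expected cost is at least
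$$B\sum_j\gamma_j-\sum_j\mathbb EV_j(r_j(B)).$$
Fatou's lemma gives $\mathbb E_i\Lambda_j\le1$, so $\mathbb Er_j(B)\le B$. By Jensen's inequality, the subtracted term is at most $C\log(1+B)$. Divide by $B$ and let $B\to\infty$. ∎

### Proof of Theorem 1

Put $h=\sqrt\nu$ and fix $B\ge2$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $B$, but $C$ does not.

**Lower bound.** Divide time into blocks of $n=\lceil(B+1)/h\rceil$ slots. Tell the agent the state $i$ in the slot preceding each block, and let $X$ be its conditional expected regret in that block. We show that $X\ge G_i(B)-o(1)$ uniformly over policies. We may assume $X\le G_i(B)$.

Call a slot a *wait* if $a_t=a_i^*$ and a probe otherwise. For $j\in\mathcal N_i$, let $\Lambda_j[s,t)$ be the likelihood ratio of slots $s,\dots,t-1$. The path without a switch has probability $1-O(h)$. The path whose only switch leads to $j$ at slot $s$ has probability $(1-O(h))\nu q_{ij}$. Keeping only these paths and changing measure,
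$$X\ge(1-O(h))\,\mathbb E_i\Big[\sum_{t\text{ probe}}d_{a_t}+h^2\sum_jw_j\sum_{t\text{ wait}}\ \sum_{s\le t}\Lambda_j[s,t)\Big].\tag{3}$$

Turn the policy into a scheme by letting each wait advance the clock by $h$, until the clock reaches $B$. Observations during waits have likelihood ratio one and serve as independent randomness. During the wait in slot $t$, we have $r_j\le h\sum_{s\le t}\Lambda_j[s,t)$. So the scheme's cost so far is at most the bracket in (3).

If the block ends before the clock reaches $B$, then more than $1/h$ probes were made. By (3), this event has probability $O(h)$. On it, use a reset test to make every $r_j\le1$, and then wait until time $B$.

At the end of the block, $\mathbb E_i(\log r_j)_+^2\le\mathbb E_ir_j\le B$. By Lemma 1 and Cauchy–Schwarz, the completion has expected cost $O(\sqrt h)$. Thus $X\ge G_i(B)-o(1)$, and
$$\liminf_{\nu\to0}\frac{R(\nu)}h\ge\frac{\sum_ip_iG_i(B)}{B+1}.$$
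Let $B\to\infty$.

**Upper bound.** For each $i$, fix a scheme on $[0,B]$ with cost at most $G_i(B)+1$. Let $\ell=\lceil\nu^{-1/4}\rceil$. Let $\epsilon_0$ be half the smallest total variation distance between two distinct observation laws. Use blocks of $n=\lceil B/h\rceil+2\ell$ slots. In a block that starts with state estimate $i$, do the following.

- Run the scheme for $i$, playing $a_i^*$ during waits. Make a probe scheduled for time $u$ after $\lceil u/h\rceil$ waits. After $\lceil B/h\rceil$ waits and all scheduled probes, run the $B^{-2}$-reset test.
- Interrupt with an *alarm* if the probes and reset samples together reach $\ell$. Also group the waits into batches of $\ell$, and raise an alarm if the empirical law of a batch is at distance at least $\epsilon_0$ from $P_{i,a_i^*}$.
- After an alarm, sample every action $\lceil\log^2\nu\rceil$ times and replace the estimate by the maximum likelihood state. If the state is constant during this sampling, the error probability is $o(\nu)$.
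- Fill the rest of the block with the best action of the current estimate.

Call a block *correct* if its starting estimate equals the state in the preceding slot. For a correct block with estimate $i$, we bound the contributions of three events.

*No switch.* An alarm has probability $O(1/\ell)$, by the inequalities of Markov and Hoeffding. The regret is at most the scheme's expected probing cost plus $C\log B+o(1)$.

*At least two switches.* This event has probability $O(h^2)$ and contributes $O(h^2n)=o(1)$.

*One switch, to $j$.* Each switching slot has probability at most $\nu q_{ij}$, so the event has probability $O(h)$. The following contributions are $o(1)$:

- Any $O(\ell)$ slots contribute $O(h\ell)$.
- An alarm before the switch contributes $O(hn/\ell)$.
- A switch in a probing or reset slot contributes $O(\nu\ell n)$.
- An estimation error after the switch contributes $o(\nu n)$.

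Only the waits that follow a switch during a wait remain. They are free if $a_j^*=a_i^*$. If $P_{j,a_i^*}\ne P_{i,a_i^*}$, at most $2\ell$ of them occur, except with probability $e^{-\Omega(\ell)}$. So let $j\in\mathcal N_i$.

In the continuous scheme, suppose the outcomes after time $u$ are drawn under $j$. Let $\zeta=\min\{B,\lim_kt_k\}$, and let $W_j(u)$ be the mean of $\zeta-u$. For $u<v<B$, Wald's likelihood ratio identity gives $\Pr(\zeta>v)=\mathbb E_i\Lambda_j(u,v)$. Hence
$$\int_0^BW_j(u)\,du=\mathbb E_i\int_0^Br_j(v)\,dv .$$
For $u<u'$, a coupling gives
$$|W_j(u)-W_j(u')|\le u'-u+B\,{\Pr}_i\big(\text{a probe in }(u,u']\big).$$
The expected number of probes is finite, so $W_j$ has bounded variation.

A switch at wait $l+1$ affects exactly the probes scheduled after time $lh$. It leaves at most $(\zeta-lh)/h+1$ waits. Summing over $l$, the contribution is at most
$$w_jh\sum_lW_j(lh)+O(h)=w_j\,\mathbb E_i\int_0^Br_j(v)\,dv+o(1).$$
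A correct block therefore has expected regret at most $G_i(B)+C\log B+o(1)$.

It remains to count incorrect blocks. After a correct block, the next one can be incorrect only in the following cases:

- there are at least two switches, or there is an estimation error;
- a switch follows an alarm or falls in the last $2\ell$ slots;
- one switch precedes a reset test, and that test nevertheless stops.

The first two cases have total probability $o(h)$. By Lemma 1, the last has probability at most $CBh\cdot B^{-2}$.

After an incorrect block, the next is incorrect with probability at most $B^{-2}+o(1)\le1/2$. So the long-run expected fraction of incorrect blocks is at most $Ch/B+o(h)$. Each costs at most $Cn$, so they add at most $C+o(1)$ per block. Thus
$$\limsup_{\nu\to0}\frac{R(\nu)}h\le\frac{\sum_ip_iG_i(B)+C\log B}B .$$
Letting $B\to\infty$ proves the limit. Theorem 2 shows that $0<K<\infty$ when some $\mathcal N_i\ne\emptyset$.

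**No masked neighbors.** Use batches of $\ell=|\mathcal A|\lceil C_0\log(1/\nu)\rceil$ slots, grouped into epochs of $\lceil1/(\nu\ell)\rceil$ batches. An *identification batch* samples all actions equally often and selects the maximum likelihood state. Each epoch starts with one. Every other batch plays the best action of the estimate. If its empirical law is at distance at least $\epsilon_0$ from the predicted one, the next batch is an identification batch. For large $C_0$, a batch without a switch makes an error with probability at most $\nu^2$.

Call an epoch bad if such an error occurs, if its first batch contains a switch, or if two switches are within $3\ell$ slots. This has probability $O(\nu\ell)$, so bad epochs contribute $O(\ell)$ regret per epoch.

In any other epoch, the following holds by induction just before each switch: the true state $j$ and the estimate have the same best action and the same law under it. Indeed, since $\mathcal N_j=\emptyset$, a switch either preserves this property or changes that law. In the second case, the new state is identified within three batches. Each switch thus costs $O(\ell)$, and an epoch has $O(1)$ switches in expectation. Hence $R(\nu)=O(\nu\ell)$. ∎

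### Proof of Theorem 2

**Lower bounds.** We have $w/\eta=\max_{\kappa\ge0}(2\sqrt{w\kappa}-\kappa\eta)$, and all $d_a$ are positive. Convex duality therefore gives
$$\Gamma_i(D)=\max\Big\{2\sum_j\sqrt{w_j\kappa_j}:\ \kappa\ge0,\ \ \sum_j\kappa_jD_{aj}\le d_a\text{ for all probes }a\Big\}.\tag{4}$$
Take a maximizer and apply Lemma 2, with $V_j=0$ if $\kappa_j=0$. We drop the index $j$.

For $D=I$, let $\gamma=2\sqrt{w\kappa}$. Set $V'(r)=\gamma-wr$ for $r\le\sqrt{\kappa/w}$, and $V'(r)=\kappa/r$ otherwise. Then $V'\ge\gamma-wr$, and $V-\kappa\log r$ is convex. Since $\mathbb EL_a=1$, Jensen's inequality gives $V(r)-\mathbb EV(rL_a)\le\kappa I_a$. Hence $g_i\ge\Gamma_i(I)$.

For $D=H$, let $f(y)=1-(1-y)_+^2$. The function $f(y)-8\sqrt y$ is convex, so for $y\le4$,
$$f(y)-\mathbb Ef(yL_a)\le8\sqrt y\,H_a\le16H_a .$$
For $y>4$, the left side is at most
$$\Pr(L_a<1/4)\le4\,\mathbb E(1-\sqrt{L_a})^2=8H_a.$$
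Take $\gamma=\sqrt{w\kappa/8}$ and $V(r)=\frac{\gamma^2}{2w}f(wr/\gamma)$. Then $V'=(\gamma-wr)_+$ and $V(r)-\mathbb EV(rL_a)\le\kappa H_a$. Hence $g_i\ge\Gamma_i(H)/\sqrt{32}$.

**Upper bound.** Fix rates $x$ with $\eta_j=\sum_ax_aH_{aj}>0$ for all $j$. In an auxiliary time variable, let probes $a$ arrive as independent Poisson processes of rates $x_a$. Let $\bar r_j$ start at zero, grow at unit speed in auxiliary time, and be multiplied by $L_{aj}$ at probes.

The function $u\mapsto-\mathbb E\log(1+u(L_{aj}-1))$ is convex, with value and derivative zero at $0$. So for $u\in[1/2,1]$, it is at least
$$-\mathbb E\log\frac{1+L_{aj}}2\ \ge\ \mathbb E\Big(\sqrt{\tfrac{1+L_{aj}}2}-1\Big)^2\ \ge\ (1-2^{-1/2})^2\,2H_{aj}\ \ge\ \frac{H_{aj}}6 .$$
The first inequality compares divergence with squared Hellinger distance. The second uses the convexity of $t\mapsto\sqrt{(1+t^2)/2}$.

Fix $y>0$ and take $u=\bar r_j/(y+\bar r_j)$. The nonnegative process $\log(1+\bar r_j/y)$ then has drift at most $1/y-(\eta_j/6)\mathbf 1\{\bar r_j\ge y\}$. Therefore, for every $s>0$,
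$$\frac1s\int_0^s\Pr(\bar r_j(v)\ge y)\,dv\le\frac6{\eta_jy}.\tag{5}$$

Let the inspection clock run at unit speed while $\bar r_j<12M/\eta_j$ for all $j$, and freeze it otherwise. Then $r_j\le\bar r_j$. By (5), during auxiliary time $s$ the clock advances by at least $s/2$ in expectation. Integrating (5) over $y\le12M/\eta_j$, with the right side capped at $1$, bounds the expected cost by $s\Phi$, where
$$\Phi=\sum_ax_ad_a+6(1+\log2M)\sum_j\frac{w_j}{\eta_j}.$$

End this round with a reset test that makes every $r_j\le1/s$, at expected cost $O(\log s)$. Then repeat with $\bar r_j=0$. The leftover part of $r_j$ has mean at most $1/s$ throughout the next round, so it adds $O(1)$ to that round's cost.

The clock advances of the rounds are i.i.d. and lie in $[0,s]$. Wald's identity gives $g_i\le2\Phi+O(s^{-1}\log s)$. Let $s\to\infty$ and optimize over $x$:
$$g_i\le2\sqrt{6(1+\log2M)}\;\Gamma_i(H)\le5\sqrt{\log(6M)}\;\Gamma_i(H).\qquad∎$$

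### Proof of Theorem 3

Fix $w,d,\beta,\alpha$. Take $b$ from (1), and put
$$\gamma=\frac{wb\,m_2}{m_1}=2\sqrt{\frac{wd}J}.$$

**Lemma 3.** *There is a function $V$ on $[0,\infty)$, with $V(0)=0$ and a locally Lipschitz derivative, such that:*

1. *$V'(r)\ge\gamma-wr$, with equality for $r\le b$;*
2. *$V(r)-\mathbb EV(rL)\le d$, with equality for $r\ge b$;*
3. *$0\le V'(r)\le C/(1+r)$ and $V(r)=\frac dI\log(1+r)+O(1)$.*

*Proof.* Let $\tau^+=\min\{n\ge1:S_n\ge0\}$, and define
$$\mathsf Lf(r)=\mathbb Ef(rL),\qquad\mathsf Df(r)=\mathbb Ef(rY),\qquad\mathsf Uf(r)=\mathbb E\big[f(re^{S_{\tau^+}});\tau^+<\infty\big].$$
The Wiener–Hopf factorization [16] states that
$$1-\mathsf L=(1-\mathsf U)(1-\mathsf D),\qquad\Pr(\tau^+=\infty)=1/\mathbb E\tau .$$
The steps are bounded, so this identity applies to every continuous function.

Let $F(r)=\gamma r-wr^2/2$, and put
$$\psi_+(r)=\frac{wm_2}2(r-b)_+^2,\qquad\psi_-(r)=\frac{wm_2}2(b-r)_+^2 .$$
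Since $\gamma m_1=wbm_2$ and $wb^2m_2/2=d\,\mathbb E\tau$,
$$(1-\mathsf D)F=\gamma m_1r-\frac{wm_2}2r^2=d\,\mathbb E\tau-\psi_+-\psi_- .$$
Define
$$V=F+\sum_{n\ge0}\mathsf D^n\psi_+ .$$

Let $Y_1,Y_2,\dots$ be independent copies of $Y$. The expected number of $n$ with $rY_1\cdots Y_n>b$ is locally bounded in $r$. So the series converges and has a locally Lipschitz derivative. It is nondecreasing and vanishes on $[0,b]$, which proves property 1.

Next, $(1-\mathsf D)V=d\,\mathbb E\tau-\psi_-$. The factorization gives
$$(1-\mathsf L)V=d-(\psi_--\mathsf U\psi_-).$$
The function $\psi_-$ is nonnegative and nonincreasing, and it vanishes on $[b,\infty)$. Since $e^{S_{\tau^+}}\ge1$, the bracket is nonnegative and vanishes on $[b,\infty)$. This proves property 2.

Finally, Wald's identity gives $\mathbb E\log Y=-I\,\mathbb E\tau$. Hence both $rV'(r)$ and $V(r)-\frac dI\log r$ satisfy $f=\mathsf Df$ on $[b,\infty)$. Iterate until $rY_1\cdots Y_n$ first falls below $b$. On $[b,\infty)$, both functions are then averages of their own values on $[b\min L,\,b]$. Since $V'\ge\gamma-wb\ge0$ on $[0,b]$, property 3 follows. ∎

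Apply Lemma 3 for each $j\in\mathcal N_i$. A probe changes at most one $r_j$, so Lemma 2 gives $g_i\ge\sum_j\gamma_j$.

Under the threshold scheme, $r_j$ passes through i.i.d. cycles with $\tau$ probes and duration $b(1-Y)$. So the expected number of probes in $[0,B]$ is finite. The drift and jump inequalities in the proof of Lemma 2 hold with equality along this scheme. Since $V_j\ge0$, its expected cost is at most $B\sum_j\gamma_j$. ∎

### Proof of Corollary 1

The Spitzer–Baxter identities [16] state that
$$\log\mathbb E\tau=\sum_{n\ge1}\frac{\Pr(S_n\ge0)}n,\qquad\log m_s=-\sum_{n\ge1}\frac{\mathbb E[e^{sS_n};S_n<0]}n\quad(s=1,2).$$
With $f(y)=1-(1-y)_+^2$, they give
$$\log\frac2J=\sum_{n\ge1}\frac{\mathbb Ef(e^{S_n})}n.$$
This is the stated series, and it implies $J\le2$.

Put $x_n=(1-H)^n$. Since $f(y)\le\min\{1,2\sqrt y\}$,
$$\mathbb Ef(e^{S_n})\le\min\{1,2x_n\}\le3x_n-2x_n^2 .$$
Summing gives $2/J\le(2-H)^2/H\le4/H$, so $J\ge H/2$.

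Next, $m_2\le2m_1$ and $Y\ge\min L$. Therefore
$$I\,\mathbb E\tau=\mathbb E[-\log Y]\le\frac{m_1}{\min L},\qquad J\ge\frac{m_1}{\mathbb E\tau}\ge I\min L .$$

Finally, take one probe and one masked neighbor. Theorems 2 and 3 give $2\sqrt{wd/I}\le2\sqrt{wd/J}$, so $J\le I$. ∎

### Proof of Corollary 2

Distinct means imply parts 2 and 3 of Assumption 1. A flip of the current best arm changes the observed law, so it is not masked. A flip of another arm $a$ is masked exactly when it makes that arm best, that is, when $v_a^-<v^*<v_a^+$.

Only arm $a$ detects this flip. Its parameters are $d=v^*-v_a^-$ and $w=q_a(v_a^+-v^*)$. For every other arm, the term in the stated sum is zero. Theorems 1 and 3 give the result. ∎

### Proof of Theorem 4

Let $V$ and $\gamma$ come from Lemma 3 with $w=c_A$, $d=d_{\bar a}$ and $\beta=\beta_{\bar a}$. Write $I=I(\beta_{\bar a},\alpha)$, $h=\sqrt\nu$ and $r_t=\phi_t/h$. Under any policy, (2) is the posterior update, and $\nu\le\phi_t\le1/\lambda$ for small $\nu$.

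Fix a policy $\mu$. Let $\langle X_t\rangle$ denote the limit of $T^{-1}\sum_{t<T}\mathbb EX_t$. We take it along a sequence of horizons on which the average regret tends to $R^\mu$ and the finitely many bounded averages below converge. Then
$$\langle\pi_t\rangle=p_1,\qquad R^\mu=\langle\pi_t(d_{a_t}+c_{a_t}\phi_t)\rangle .$$

**Step 1: a regret identity.** The increments of the bounded process $\theta_tV(r_t)$ average to zero. Given $\theta_t$, the next state is independent of $r_{t+1}$. Hence
$$\langle\theta_t(V(r_{t+1})-V(r_t))\rangle=-\Xi,\qquad\Xi=\lambda\langle(1-\theta_t)V(r_{t+1})\rangle-\nu\langle\theta_tV(r_{t+1})\rangle .$$

By (2), $\log r_{t+1}=\log(r_tL_t+h)+O(\nu(1+\phi_t))$. The function $V$ is Lipschitz in $\log r$, and $\pi_t(1+\phi_t)=1$. Therefore, uniformly over policies,
$$R^\mu=\Xi+\langle\pi_t\Psi_t\rangle+O(\nu),\tag{6}$$
where
$$\Psi_t=d_{a_t}+c_{a_t}hr_t+\mathbb E_{z\sim\beta_{a_t}}V(r_tL_t+h)-V(r_t).$$
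Lemma 3 gives the following bounds.

- If $a_t=A$, then $\Psi_t\ge\gamma h-O(\nu)$. If also $r_t<b$, then $\Psi_t=\gamma h+O(\nu)$.
- If $a_t=\bar a$, then $\Psi_t\ge0$. If also $r_t\ge b$, then $\Psi_t\le c_{\bar a}\phi_t+Ch$.
- If $a_t=0$, then $\Psi_t\le C$.

Since $V\ge0$ and $r_t\le1/(\lambda h)$, we also have
$$\Xi\le p_1\nu\,\frac{3d}{2I}\log\frac1\nu+O(\nu).\tag{7}$$

**Step 2: upper bounds.** We have $\langle\pi_t\mathbf 1\{a_t=\bar a\}\rangle\le R^\mu/d_{\bar a}$. For $\bar\mu$, equation (6) and the three bounds give
$$(1-Ch)R^{\bar\mu}\le p_1\gamma h+\Xi+C\big\langle\pi_t(1-\pi_t)\mathbf 1\{a_t\ne A\}\big\rangle+O(\nu).\tag{8}$$
The third term covers the slots in which the policy uses $\bar a$ with $\pi_t\ge1/2$, and those in which it uses $0$ with $\pi_t<1/2$.

If $A=1$, this term is not needed, because $\bar a=0$ and $c_0=0$. Then (7) and (8) give the upper bound in (b).

For general $A$, we use an entropy-rate argument as in [8]. By the chain rule, the conditional mutual informations between $\theta_t$ and $z_t$, given the past and $a_t$, sum to at most the entropy of $(\theta_t)_{t<T}$. This entropy is at most $\log2+CT\nu\log(1/\nu)$. By Pinsker's inequality, the term for slot $t$ is at least
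$$\tfrac12\,\mathbb E\big[\pi_t(1-\pi_t)\|\alpha-\beta_{a_t}\|_1^2\big].$$
So the third term in (8) is $O(\nu\log(1/\nu))$. This proves the first claim in (a).

By Theorem 1, the limiting ratio is at most $\gamma/g_1$. Let
$$\kappa_H=\min_{a<A}\frac{d_a}{H(\beta_a,\alpha)},\qquad\kappa_I=\min_{a<A}\frac{d_a}{I(\beta_a,\alpha)}.$$
Theorem 2 and Corollary 1 give
$$g_1\ge\max\Big\{\sqrt{c_A\kappa_H/8},\ 2\sqrt{c_A\kappa_I}\Big\},\qquad\gamma\le\min\Big\{\sqrt{8c_A\kappa_H},\ 2\sqrt{\frac{c_A\kappa_I}{1-\delta}}\Big\}.$$
This completes (a).

**Step 3: lower bound for $A=1$.** By Step 2, it suffices to consider policies with $R^\mu\le Ch$. For these,
$$\langle\pi_t\mathbf 1\{a_t=0\}\rangle=O(h),\qquad\langle(1-\pi_t)\mathbf 1\{a_t=1\}\rangle=O(h).\tag{9}$$
Then (6) gives $R^\mu\ge\Xi+p_1\gamma h-O(\nu)$. It remains to prove the reverse of (7).

Since $\nu\phi_t\le1/q$, the increments of $V(r_t)$ are bounded. Lemma 3 gives
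$$\Xi=\frac dI\Big[\lambda\langle(1-\pi_t)\log(1+r_t)\rangle-\nu\langle\pi_t\log(1+r_t)\rangle\Big]+O(\nu).\tag{10}$$
Using $\pi_tr_t=(1-\pi_t)/h$ and (9), the second average satisfies
$$\langle\pi_t\log(1+r_t)\rangle\le\langle\pi_tr_t\mathbf 1\{a_t=1\}\rangle+O\Big(h\log\frac1\nu\Big)=O(1).$$

For the first average, let $y_t=\log\frac1{\lambda\phi_t}$, so that $0\le y_t\le C\log(1/\nu)$. By (2),
$$0\le y_{t+1}\le y_t-\log L_t+Ce^{-y_t}+2\lambda .$$
Square this and condition on the past, on $a_t$, and on $\theta_t=0$. The quantities $y_te^{-y_t}$, $\lambda y_t$ and $\log L_t$ are bounded. Hence the conditional mean of $y_{t+1}^2-y_t^2$ is at most
$$C-2I(\alpha,\beta_0)\,y_t\mathbf 1\{a_t=0\}.$$

The increments of $(1-\theta_t)y_t^2$ average to zero, and state switches contribute only $O(\nu\log^2\nu)$ to that average. Therefore
$$\langle(1-\pi_t)y_t\mathbf 1\{a_t=0\}\rangle=O(1).$$
By (9), the slots with $a_t=1$ add $O(h\log(1/\nu))$. Thus $\langle(1-\pi_t)y_t\rangle=O(1)$.

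Since $\log(1+r_t)\ge\log\frac1{\lambda h}-y_t$,
$$\langle(1-\pi_t)\log(1+r_t)\rangle\ge\frac32\,p_0\log\frac1\nu-O(1).$$
Substituting in (10) and using $p_0\lambda=p_1\nu$ gives
$$\Xi\ge p_1\nu\,\frac{3d}{2I}\log\frac1\nu-O(\nu).$$
This proves (b). ∎
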